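# TIME SERIES IMPUTATION WITH GENERIC SPECTRUM AND ADVERSARIALLY MISSING VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb Z_N\to\mathbb C$ be a time series whose Fourier transform is supported in an unknown random set $S$. An adversary inspects $f$ and deletes values of its choice. How many can be deleted before imputation fails? We prove that if $N$ is prime and $S$ has expected size at most $N^{1-\gamma}$, with $\gamma>0$ fixed, then with high probability any fixed positive proportion of the values, however chosen, suffices to recover $f$ to arbitrary precision in nearly quadratic time. For general $N$ and $1\ll|S|\ll N$, we prove that Logan's $L^1$ minimization recovers $\widehat f$ with vanishing relative $\ell^1$ error, provided that the amplitudes are comparable and the observed proportion is at least $1/q+\epsilon$. Here $q$ is the least prime factor of $N$, and this threshold is sharp. Both results follow from an inequality which localizes the vanishing of a function near generic frequencies and holds for all sets of observations at once.

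## 1. Introduction

Let $\mu$ be the uniform probability measure on $\mathbb Z_N$, let $e_k(x)=e^{2\pi ikx/N}$, and put
$$\widehat f(k)=\langle f,e_k\rangle=\int f\,\overline{e_k}\,d\mu .$$
Norms and convolutions of time series use $\mu$. Norms of coefficient sequences use counting measure, so that $\|f\|_\infty\le\|\widehat f\|_1$.

Suppose that the values of $f$ are missing on a set $M$ and observed on $E=M^c$. Logan's method imputes them by
$$g\in\operatorname{argmin}_w\|\widehat w\|_1\quad\text{subject to}\quad w=f\text{ on }E.\tag{1}$$
Bernfield, A. Iosevich, J. Iosevich, Lyudovik, Mayeli, Nappo, Zhang, and Zhou [1] bound the error of this method when $M$ is random. In their experiments they also delete the upper, lower, or middle third of the values, and they find much larger errors. Their theorems do not apply there, because $M$ is determined by $f$. This paper treats missing sets that depend on $f$ in an arbitrary way. Only the spectrum will be random.

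### 1.1. Previous Results

**Definition 1.** A random set $S\subset\mathbb Z_N$ is *generic* with inclusion probability $p$ if the events $\{k\in S\}$ are independent and have probability $p$.

The following consequence of Talagrand's inequality is the starting point of [1].

**Theorem 1** ([4]). *There is $c>0$ such that, if $M$ is generic and $|M|\le cN/\log N$, the following holds with probability $1-o_N(1)$. Whenever $|S|\le cN/(\log N\log\log N)$, the minimizer in Equation (1) satisfies $\|\widehat g-\widehat f\|_1\le4\|\widehat f\|_{\ell^1(S^c)}$.*

Burstein, Iosevich, and Krause [3] reach the same sparsity from a fixed proportion of random observations. If the spectrum is random as well, the logarithms disappear.

**Theorem 2** ([6]). *For $0<\alpha<1$ there is $c>0$ such that the following holds. Let $E$ and $S$ be independent and uniformly distributed, with $|E|=\lceil\alpha N\rceil$ and $|S|=s\le cN$. With probability $1-o_N(1)$, Equation (1) recovers every $f$ with $\widehat f$ supported in $S$.*

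Less is known when $M$ is not random. The theorem of Donoho and Stark [8] covers all $M$ with $|M||S|<N/2$. Tropp [16] and Pope, Bracher, and Studer [14] treat random spectra and phases under coherence conditions, but their probability estimates hold for one $M$ at a time. Candès and Fernandez-Granda [5] treat separated frequencies when $E$ is an interval. Foucart and Needham [9] treat values lost through saturation, for Gaussian measurements. Iosevich and Gupta [12] study the additive structure of the set of large values.

**Remark 1.** Three further results are uniform in $M$. Bourgain's theorem [2] implies that a *known* random spectrum of size $N^{1-\gamma}$ tolerates any $c(\gamma)N$ deletions, for some small $c(\gamma)$. Universal $L^1$ discretization [7] does not require the spectrum to be known, but its logarithmic factors keep $|M|$ below a fixed proportion of $N$. For prime $N$, any $2|S|$ values determine $f$ [15], but this gives neither stability nor an efficient algorithm. We know of no earlier efficient recovery theorem for an unknown spectrum of polynomial size that holds simultaneously for all missing sets of density $1/3$.

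### 1.2. Our Results

In the statements below, probability refers to $S$ alone, and $o_N(1)$ is uniform in $p$. The signal and the observed set may both be chosen after $S$.

Our first result says that, in prime length, any fixed proportion of the values is enough.

**Theorem 3.** *Let $0<\alpha,\gamma<1$. There are a constant $C$ and a deterministic algorithm, both depending only on $\alpha$ and $\gamma$, with the following property. Let $N$ be prime, and let $S$ be generic with $p\le N^{-\gamma}$. With probability $1-o_N(1)$, the following hold for every $E$ with $|E|\ge\alpha N$.*

*(a) Every $h$ vanishing on $E$ satisfies $\|\widehat h\|_1\le C\|\widehat h\|_{\ell^1(S^c)}$.*

*(b) For every $f$ with $\widehat f$ supported in $S$ and every $0<\delta<1$, the algorithm, given only $E$, $f|_E$, and $\delta$, returns $g$ with $\|g-f\|_\infty\le\delta\|f\|_2$. It uses at most $CN^2\log N\log(N/\delta)$ arithmetic operations on real numbers.*

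The algorithm is a subgradient iteration for Equation (1) with a correction term. Example 2 shows that a correction is necessary. Our second result determines what Equation (1) itself achieves, for every $N$ and every $p$.

**Definition 2.** A set $E$ is *$\epsilon$-unaliased* if at least $\epsilon N$ of its points lie outside each coset of each proper subgroup of $\mathbb Z_N$. For $S\subset\mathbb Z_N$, put
$$\Delta(S)=1+\max_{d\ne0}|S\cap(S+d)|.$$

If $q$ is the least prime factor of $N$, every set with $|E|\ge(1/q+\epsilon)N$ is $\epsilon$-unaliased.

**Theorem 4.** *For $0<\epsilon<1$ there is $C=C(\epsilon)$ such that a generic set $S$ has the following property with probability $1-o_N(1)$. For every $\epsilon$-unaliased $E$ and all $f,g$ with $\|\widehat g\|_1\le\|\widehat f\|_1$,*
$$\|\widehat g-\widehat f\|_1\le C\Big(\Delta(S)\|\widehat f\|_\infty+\|\widehat f\|_{\ell^1(S^c)}+|S|^{1/2}\|g-f\|_{L^1(E)}\Big).\tag{2}$$

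This applies to Equation (1), where the last term is zero, and to the loosened programs of [1]. It bounds the error at every missing point.

**Remark 2.** If $\Delta(S)>3l$, then $S$ contains $l$ disjoint pairs with a common difference. This has probability at most $N\binom Nlp^{2l}$. Thus, with high probability, $\Delta(S)=O(p^2N+\log N)$, and $\Delta(S)=O_\gamma(1)$ when $p\le N^{-1/2-\gamma}$.

Suppose that $\widehat f$ is supported in $S$ and that $\|\widehat f\|_\infty=O(\|\widehat f\|_1/|S|)$. The relative $\ell^1$ error of Equation (1) is then $O(\Delta(S)/|S|)$, which tends to zero whenever $p\to0$ and $pN\to\infty$. Section 3 shows that neither the threshold $1/q$ nor the order $\Delta(S)$ can be improved in general.

**Remark 3.** The constants are very large, and those in Theorem 3 come from a compactness argument. We make no claim about practical signal lengths.

Both theorems rest on one inequality. Given $E$ and $0<\kappa<1$, put $s=\lceil2/\kappa\rceil$ and define the *window*
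$$\nu=\frac{|\Pi|^2}{\|\Pi\|_2^2},\qquad \Pi=\prod_{d:\,|\widehat{1_E}(d)|>\kappa}\big(1+e_d+\dots+e_{(s-1)d}\big).$$
By Parseval's identity there are at most $\kappa^{-2}$ factors. Hence $|\operatorname{supp}\widehat\nu|\le R$ for an integer $R=R(\kappa)$. For a sequence $u$, set
$$W_ku=\sum_d\widehat\nu(d)\,u(k+d)\,e_d .$$
If $u=\widehat h$, then $W_ku=(h\overline{e_k})*\nu$ is formed from boundedly many terms of $h$, including the term at frequency $k$.

**Theorem 5.** *Let $m\ge1$ be an integer and let $0<\eta\le1$. There is $\kappa_0(m,\eta)>0$ such that for each $0<\kappa\le\kappa_0$ there is $C=C(m,\eta,\kappa)$ with the following property. Let $S$ be generic, and put $b=1+p^mN$. With probability $1-o_N(1)$, for every $E$ and every $h$ there is $S_0\subset S$ with $|S_0|\le Cb$ and*
$$\sum_{k\in S\setminus S_0}\|W_k\widehat h\|_{L^2(E)}\le\eta\|\widehat h\|_1+C|S|^{1/2}\|h\|_{L^1(E)}.\tag{3}$$

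Thus, if $h$ vanishes on $E$, its local pieces at generic frequencies are, on average, small on $E$ by themselves.

The proof never counts the sets $E$. We keep a small random part of the spectrum of $h$. This part carries too little information to predict $S$, so its exponential has few large coefficients near $S$. We then compute those coefficients and compare. Random sparsification is Maurey's empirical method, and the computation is an analogue of Stein's Gaussian integration by parts. The last step is the Esseen–Halász method for small values.

## 2. Proofs of Theorems

We prove Theorem 5 first. With $b=1+p^mN$, we shall use
$$\Pr(Q\subset S)\le p^{|Q|},\qquad p^m\le\frac bN,\qquad\Big(\frac b{7N}\Big)^b\le\frac1N.\tag{4}$$
The last inequality holds because $x\log(7N/x)$ increases on $[1,2N]$.

The window satisfies $\nu\ge0$, $\widehat\nu(0)=1$, and $0\le\widehat\nu\le1$. Suppose that $|\widehat{1_E}(d)|>\kappa$, and let $\Pi'$ be $\Pi$ without the factor indexed by $d$. Since $\widehat{\Pi'}\ge0$, we have $\|\Pi\|_2^2\ge s\|\Pi'\|_2^2$. Therefore
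$$2(1-\widehat\nu(d))=\frac{\|(1-e_{sd})\Pi'\|_2^2}{\|\Pi\|_2^2}\le\frac4s .$$
It follows that $\|\widehat{1_E}(1-\widehat\nu)\|_\infty\le\kappa$. By Jensen's inequality and Parseval's identity, every function $P$ satisfies
$$\|P*\nu\|_{L^2(E)}^2\le\int_E|P|^2*\nu\,d\mu\le\|P\|_{L^2(E)}^2+\kappa\|\widehat P\|_1^2.\tag{5}$$

**Lemma 1.** *With probability $1-o_N(1)$, every $D\subset\mathbb Z_N$ admits a set $S_D\subset S$ with $|S_D|\le C_m|D|^{2m+1}b$ such that no point lies in more than $2m$ of the sets $k+D$, $k\in S\setminus S_D$.*

*Proof.* Let $l=\lceil20mb\rceil$. Suppose that translates $S+d_1,\dots,S+d_{2m}$, with distinct $d_i$, have $4m^2l$ common points $j$. The sets $\{j-d_1,\dots,j-d_{2m}\}$ lie in $S$, and each meets at most $4m^2$ of them. Thus $l$ of them are disjoint. By Equation (4), the probability that this happens for some choice of the $d_i$ is at most
$$N^{2m}\binom Nlp^{2ml}\le N^{2m}\Big(\frac{eNp^{2m}}l\Big)^l\le N^{2m}\Big(\frac b{7N}\Big)^{20mb}\le\frac1N.$$
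Outside this event, at most $4m^2l|D|^{2m}$ points lie in $2m$ or more of the sets $k+D$, $k\in S$. Let $S_D$ consist of those $k\in S$ for which $k+D$ contains such a point. $\square$

**Lemma 2.** *For each integer $B\ge1$ there is $C=C(m,B)$ such that the following holds with probability $1-o_N(1)$. Let $n$ be any integer with $Cb\le n\le N$, let $|D|\le B$, and let $w$ be any real function with*
$$|\operatorname{supp}\widehat w|\le\frac n{40m},\qquad\sum_j|\widehat w(j)|^{1/2}\le Bn.$$
*Then all but at most $n/5$ elements $k\in S$ satisfy*
$$|\langle e^{ilw/\sqrt n},e_{k+d}\rangle|\le\frac1{B\sqrt n}\qquad(d\in D,\ l\in\mathbb Z,\ 1\le|l|\le B).$$

*Proof.* Implied constants depend on $m$ and $B$. Round the real and imaginary parts of $\widehat w$ toward zero, to multiples of $\sigma=(10B^3)^{-1}$. This gives a real function $w^\circ$ with $\|w-w^\circ\|_2\le\sigma\sqrt n$. The corresponding exponentials differ by at most $B\sigma$ in $L^2$. By Parseval's identity, there are at most $8B^6\sigma^2n\le n/10$ values of $k$ for which one of the coefficients in question changes by more than $1/(2B\sqrt n)$.

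Let $Z$ be the set of $k$ for which one of these coefficients, formed with $w^\circ$, exceeds $1/(2B\sqrt n)$ in modulus. Then $|Z|\le8B^4n$. It suffices to show that $|Z\cap S|<n/10$ for every possible $Z$.

There are at most $(40emN/n)^{n/(40m)}$ possible supports of $\widehat{w^\circ}$. On a given support, $\widehat{w^\circ}/\sigma$ is a vector of Gaussian integers $z_j$ with $\sum|z_j|^{1/2}\le Bn\sigma^{-1/2}$. The number of such vectors is at most
$$e^{Bn\sigma^{-1/2}}\Big(\sum_{z\in\mathbb Z[i]}e^{-|z|^{1/2}}\Big)^n=e^{O(n)}.$$
If $n\ge40mB$, the number of sets $D$ is at most $(2N)^B\le(N/n)^{n/(40m)}e^{O(n)}$.

For a fixed $Z$, we have $\Pr(|Z\cap S|\ge n/10)\le2^{|Z|}p^{n/10}$. The total failure probability for a given $n$ is therefore at most
$$e^{O(n)}\Big(\frac Nn\Big)^{\frac n{20m}}\Big(\frac bN\Big)^{\frac n{10m}}=\Big(\frac{O(1)\,b^2}{nN}\Big)^{\frac n{20m}}\le\Big(\frac b{7N}\Big)^{\frac n{20m}}$$
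when $C$ is large. By Equation (4), the sum over $n\ge Cb$ is $O(1/N)$. $\square$

The next lemma is the main step. Put $\psi(x)=\min(x^{5/4},x^{1/2})$ for $x\ge0$.

**Lemma 3.** *Let $K\ge1$. There is $\kappa_0(m,K)>0$ such that for each $0<\kappa\le\kappa_0$ there is $C$ for which the following holds with probability $1-o_N(1)$. Let $n\ge Cb$ be any integer, let $E$ be any set, and let $h$ be any real function whose transform $u=\widehat h$ satisfies*
$$\sum_j\psi(|u(j)|)\le Kn,\qquad\|h\|_{L^1(E)}\le\kappa\sqrt n.$$
*Then fewer than $n$ elements $k\in S$ have $\|W_ku\|_{L^2(E)}>1$.*

*Proof.* Put $K_1=20mK$ and $K_2=1+\sqrt{2m}K_1^2$. Choose an integer $L$, and then $0<\beta\le K_1^{-4}$, so that
$$\frac4L\big(K_1^4+2K_2(1+\log L)\big)\le\frac1{100},\qquad4L^2KK_1^2\beta^{1/4}\le\frac1{100}.\tag{6}$$
Set
$$K_3=K_1\beta^{-1/4},\quad\kappa_0=\frac1{200LK_3^2},\quad\theta=\frac{\beta^{5/4}}{40K_1},\quad c=\exp(-L^2K\theta^{-4}).$$
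We shall choose a small $\delta=\delta(m,K)$, and then $r$, $B$, and $C$, in that order. The last three may depend on $\kappa$. Implied constants depend only on $m$, $K$, and $\kappa$, and not on $C$.

Fix $S$ satisfying Lemmas 1 and 2. Suppose that $A\subset S$ has $n$ elements, all with $\|W_ku\|_{L^2(E)}>1$. Let
$$T=\{j:|u(j)|>\beta\},\qquad h'=\sum_{j\in T}u(j)e_j.$$
Then $T=-T$, $|T|\le K\beta^{-5/4}n$, and $\|h-h'\|_2^2\le K\beta^{3/4}n$.

*Step 1: local pieces.* List $\mathbb Z_N$ as $d_1,d_2,\dots$ so that $t_i=|T\cap(A+d_i)|$ is nonincreasing. Choose $r$ with
$$\delta\sum_{i=1}^{r-R}\frac1{R+i}>3mK\beta^{-5/4}.$$
Lemma 1, applied to $\{d_1,\dots,d_r\}$, gives $\sum_{i\le r}t_i\le2m|T|+O(b)\le3mK\beta^{-5/4}n$ when $C$ is large. Hence $(R+i)t_i\le\delta n$ for some $i\le r-R$. The set $D=\operatorname{supp}\widehat\nu\cup\{d_1,\dots,d_{i-1}\}$ has at most $r$ elements, and
$$|T\cap(A+d')|\le\frac{\delta n}{|D|}\qquad(d'\notin D).\tag{7}$$

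Remove from $A$ the elements of $S_D$ and those $k$ with $2k\in-(D+D)$. This removes at most $n/10$ elements when $C$ is large. Among the rest, at most $2mKn/K_1=n/10$ have $\sum_{d\in D}\psi(|u(k+d)|)>K_1$. Remove these too, leaving a set $A_1$ with $|A_1|\ge4n/5$.

For $k\in A_1$, put
$$\phi_k=\sum_{j\in T\cap(k+D)}u(j)e_j .$$
This sum has at most $K_1\beta^{-5/4}$ terms, each with $|u(j)|\le K_1^2$. Moreover, $\|\phi_k\|_2^2\le K_1^4$ and $\|\widehat{\phi_k}\|_1\le K_3$. Since the sets $k+D$ overlap at most $2m$ times, every function $F$ satisfies
$$\sum_{k\in A_1}|\langle F,\phi_k\rangle|^2\le2mK_1^4\|F\|_2^2.\tag{8}$$

*Step 2: sparsification.* Let $T_\infty=\{j:|u(j)|>\theta^{-2}\}$, so that $|T_\infty|\le K\theta n$. Let $\Omega$ be the family of sets $\omega=\{j,-j\}$ contained in $T\setminus T_\infty$, and put $h_\omega=\sum_{j\in\omega}u(j)e_j$. Take independent variables $\xi_\omega$, equal to $\theta^{-1}-1$ with probability $\theta$ and to $-1$ otherwise. They have mean zero. Define the real function
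$$w=h'+\sum_{\omega\in\Omega}\xi_\omega h_\omega .$$
In the rest of the proof, probabilities and expectations refer to the $\xi_\omega$. We have
$$\mathbb E|\operatorname{supp}\widehat w|\le\theta|T|+|T_\infty|\le\frac n{160m},\qquad\sum_j|\widehat w(j)|^{1/2}\le2K\beta^{-5/4}\theta^{-1/2}n.\tag{9}$$

For $k\in A_1$, the set $k+D$ misses both $T_\infty$ and $-(k+D)$. Thus, if $\Omega_k$ consists of the $\omega$ meeting $k+D$, then
$$\sum_{\omega\in\Omega_k}h_\omega=\phi_k+\overline{\phi_k}.$$
Let $\mathcal G_k$ be the event that $\xi_\omega=-1$ for all $\omega\in\Omega_k$. It fails with probability at most $\theta K_1\beta^{-5/4}=1/40$.

For an integer $l$ with $1\le|l|\le L$, put $\lambda=l/\sqrt n$, $F=e^{i\lambda h'}$, $\widetilde F=e^{i\lambda w}$, and
$$X_k=\sqrt n\,\langle\widetilde F,\phi_k\rangle,\qquad Y_k=\sqrt n\,\langle F,\phi_k\rangle-il\int F|\phi_k|^2d\mu.$$
We shall show that, on $\mathcal G_k$, the variable $X_k$ is usually close to a fixed positive multiple of $Y_k$.

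*Step 3: the conditional mean.* Let $G=\prod_{\omega\in\Omega}\mathbb Ee^{i\lambda\xi_\omega h_\omega}$, and let $v=\theta^{-1}-1$ be the variance of $\xi_\omega$. Each factor has modulus at most one and equals $\exp(-\lambda^2vh_\omega^2/2)+O(n^{-3/2})$. Therefore, uniformly on $\mathbb Z_N$,
$$G=\exp\Big(-\frac{\lambda^2v}2\sum_\omega h_\omega^2\Big)+O(n^{-1/2}).$$
The mean of $\sum_\omega h_\omega^2$ is at most $K\theta^{-3}n$. Its nonconstant part is the sum of $u(j)^2e_{2j}$ over $j\in T\setminus T_\infty$ with $2j\ne0$. This has $L^2$ norm $O(\sqrt n)$, because $j\mapsto2j$ is at most two-to-one. Hence there is a number $G_0\ge c$ with
$$\|G-G_0\|_2=O(n^{-1/2}).$$

The boundedly many factors indexed by $\Omega_k$ are each $1+O(1/n)$. Consequently,
$$\mathbb E(\widetilde F\mid\mathcal G_k)=FG\big(1-i\lambda(\phi_k+\overline{\phi_k})\big)+O(1/n)$$
uniformly. Pairing with $\sqrt n\,\phi_k$ gives
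$$\mathbb E(X_k\mid\mathcal G_k)-G_0Y_k=\sqrt n\,\langle F(G-G_0),\phi_k\rangle-ilG_0\langle F,\phi_k^2\rangle+O(n^{-1/2}).$$
By Equation (8), the squared moduli of the first term sum to $O(1)$ over $k\in A_1$. The same holds for the second term, because $\phi_k^2$ is bounded and has spectrum in $2k+D+D$, and these sets overlap at most $2r^2$ times. Thus
$$\sum_{k\in A_1}|\mathbb E(X_k\mid\mathcal G_k)-G_0Y_k|^2=O(1).\tag{10}$$

*Step 4: the conditional variance.* Let $\partial_\omega$ denote the change caused by switching the value of $\xi_\omega$. The Efron–Stein inequality, applied to the variables outside $\Omega_k$, gives
$$\mathbb E\big[1_{\mathcal G_k}|X_k-\mathbb E(X_k\mid\mathcal G_k)|^2\big]\le\sum_{\omega\notin\Omega_k}\mathbb E|\partial_\omega X_k|^2 .$$
We have
$$\partial_\omega\widetilde F=\pm i\lambda\theta^{-1}h_\omega\widetilde F+\varrho_\omega,\qquad\|\varrho_\omega\|_\infty=O(1/n).$$
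By Equation (8), the remainders contribute $\sum_\omega\sum_kn|\langle\varrho_\omega,\phi_k\rangle|^2=O(1)$.

For the linear term, the Cauchy–Schwarz inequality gives
$$n\lambda^2\theta^{-2}|\langle h_\omega\widetilde F,\phi_k\rangle|^2\le2L^2\theta^{-6}K_1^4\sum_{j\in\omega}\sum_{d\in D}|\langle\widetilde F,e_{k+d-j}\rangle|^2.$$
If $\omega\notin\Omega_k$, each $j\in\omega$ has the form $k+d'$ with $d'\notin D$. After summation over $k$ and $\omega\notin\Omega_k$, the double sum is therefore at most
$$\sum_{d\in D}\sum_{d'\notin D}|T\cap(A+d')|\,|\langle\widetilde F,e_{d-d'}\rangle|^2\le\delta n,$$
by Equation (7) and $\|\widetilde F\|_2=1$. Together with Equation (10), this yields
$$\mathbb E\sum_{1\le|l|\le L}\sum_{k\in A_1}1_{\mathcal G_k}|X_k-G_0Y_k|^2\le C_1\delta n+O(1),\tag{11}$$
where $C_1=16L^3\theta^{-6}K_1^4$. We take $\delta=c^2/(320C_1)$. The right-hand side is then at most $c^2n/160$ when $C$ is large.

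*Step 5: comparison.* By Markov's inequality, each of the following fails with probability at most $1/4$:

- $|\operatorname{supp}\widehat w|\le n/(40m)$;
- $\mathcal G_k$ holds for all but $n/10$ elements of $A_1$;
- the double sum in Equation (11) is at most $c^2n/40$.

Fix an outcome for which all three hold. Then all but $n/5$ elements $k\in A_1$ satisfy $|X_k-G_0Y_k|\le c/2$ for every $l$.

Apply Lemma 2 to $w$, with $B\ge\max(L,r,2K_3/c,2K\beta^{-5/4}\theta^{-1/2})$. It shows that all but $n/5$ elements $k\in A_1$ satisfy $|X_k|\le K_3/B\le c/2$ for every $l$. Since $G_0\ge c$, there is $A_2\subset A_1$ with $|A_2|\ge2n/5$ such that
$$|Y_k|\le1\qquad(k\in A_2,\ 1\le|l|\le L).$$

*Step 6: small values.* Put $V=n^{-1}\sum_{k\in A_2}|\phi_k|^2$. Then $0\le V\le K_3^2$ and $\int V\,d\mu\le K_1^4$. The definition of $Y_k$, Equation (8), and the Cauchy–Schwarz inequality give
$$\Big|\int e^{ilh'/\sqrt n}\,V\,d\mu\Big|\le\frac{K_2}{|l|}\qquad(1\le|l|\le L).$$
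The nonnegative function
$$\Big|\frac1L\sum_{a=0}^{L-1}e^{iah'/\sqrt n}\Big|^2=\sum_{|l|<L}\frac{L-|l|}{L^2}e^{ilh'/\sqrt n}$$
is at least $1/4$ wherever $|h'|\le\sqrt n/L$. By Equation (6), the integral of $V$ over that set is at most $1/100$.

Our bounds on $\|h\|_{L^1(E)}$ and $\|h-h'\|_2$ show that the remaining part of $E$ has measure at most $2L\kappa+4L^2K\beta^{3/4}$. Since $V\le K_3^2$, we obtain $\int_EV\,d\mu\le3/100$.

Finally, $\operatorname{supp}\widehat\nu\subset D$, so $W_ku$ differs from $(\phi_k\overline{e_k})*\nu$ by a function of squared $L^2$ norm at most $K_1\beta^{3/4}$. Equation (5) now gives
$$\frac25\le\frac1n\sum_{k\in A_2}\|W_ku\|_{L^2(E)}^2\le2\int_EV\,d\mu+2\kappa K_3^2+2K_1\beta^{3/4}\le\frac1{10},$$
a contradiction. $\square$

*Proof of Theorem 5.* Take $K=48/\eta$ in Lemma 3. Write $u=\widehat h$ and $\sigma=\|h\|_{L^1(E)}$. For $t>0$, the lemma applies to both $t^{-1}\operatorname{Re}h$ and $t^{-1}\operatorname{Im}h$ with
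$$n=\Big\lceil Cb+\frac2K\sum_j\psi(|u(j)|/t)+\frac{\sigma^2}{\kappa^2t^2}\Big\rceil .$$
Thus at most $2(n-1)$ elements $k\in S$ have $\|W_ku\|_{L^2(E)}>2t$.

Let $S_0$ consist of the $\lceil2Cb\rceil$ elements of $S$ for which this norm is largest, or all of $S$ if there are fewer. For every $t>0$,
$$\#\{k\in S\setminus S_0:\|W_ku\|_{L^2(E)}>2t\}\le\frac4K\sum_j\psi(|u(j)|/t)+\min\Big(|S|,\frac{2\sigma^2}{\kappa^2t^2}\Big).$$
Integrate in $t$, using $\int_0^\infty\psi(x/t)\,dt=6x$. The left-hand side of Equation (3) is at most $48K^{-1}\|u\|_1+4\kappa^{-1}(2|S|)^{1/2}\sigma$. $\square$

For Theorem 3 we also need to know that a local piece cannot be small on $E$ if its frequencies have few additive relations.

**Definition 3.** A subset of $\mathbb Z_N$ is *$H$-independent* if it satisfies no nontrivial linear relation with integer coefficients of absolute value at most $H$. A set is *$(m,H)$-thin* if each of its subsets $Q$ with $|Q|\le H$ contains an $H$-independent set of size at least $|Q|/m$.

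Thinness passes to subsets and to smaller $H$. The union of two $(m,H)$-thin sets is $(2m,H)$-thin.

Let $N$ be prime, $p\le N^{-1/m}$, and $H$ fixed. Then $S$ is $(m,H)$-thin with probability $1-o_N(1)$. Indeed, a set $Q$ with $|Q|\le H<N$ is determined, up to $O_H(1)$ choices, by a maximal $H$-independent subset. If that subset has size $a<|Q|/m$, the expected number of such $Q$ in $S$ is $O_H(N^{a-|Q|/m})=O_H(N^{-1/m})$.

**Lemma 4.** *For every integer $m\ge1$ and all $\alpha,\tau>0$ there is $H$ with the following property. If $N>H$ is prime, $|E|\ge\alpha N$, and $\widehat P$ is supported in an $(m,H)$-thin set, then*
$$\|\widehat P\|_\infty\le\tau\|\widehat P\|_1+H\|P\|_{L^2(E)}.$$

We reduce this to a uniqueness theorem for lacunary series of the kind initiated by Zygmund; see [10, 13]. That part is classical in nature, and its final translation argument follows an idea of Amrein and Berthier. We include the proof, using two published results.

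- The Rado–Horn theorem [11]: a finite set of vectors is a union of $m$ linearly independent sets if each of its subsets $Q$ has rank at least $|Q|/m$.
- Nazarov's inequality [13]: if $g$ is a trigonometric polynomial on the circle with $n$ terms and $Z$ has normalized measure $|Z|>0$, then $\|\widehat g\|_1\le(C_0/|Z|)^{n-1}\sup_Z|g|$, where $C_0$ is absolute.

*Proof.* Suppose that there is a counterexample $P_H$ for every integer $H$, normalized by $\|\widehat{P_H}\|_1=1$. Write $P_H=\sum_nc_{n,H}e_{d_{n,H}}$, with the nonzero coefficients in order of decreasing modulus, and set the remaining $c_{n,H}$ equal to zero. Then $|c_{1,H}|>\tau$, and $P_H$ has $L^2$ norm at most $1/H$ on a set of measure at least $\alpha$.

Pass to a subsequence on which $c_{n,H}\to c_n$ for every $n$, and put $I=\{n:c_n\ne0\}$. We may also assume that each finite integer relation among the $d_{n,H}$, $n\in I$, either holds eventually or fails eventually. Let $\Gamma$ be the abelian group with generators $\chi_n$, $n\in I$, and the relations that hold eventually. The $\chi_n$ are distinct. The group is torsion-free, because the moduli are primes tending to infinity.

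Let $\mathbb G$ be the compact dual of $\Gamma$, with Haar probability measure $\lambda$. Comparison of mixed moments shows that any finite family of the $e_{d_{n,H}}$, $n\in I$, converges in distribution to the corresponding characters $\chi_n$. Since $\sum_{n>n_0}|c_{n,H}|^2\le1/n_0$, the functions $P_H$ converge in distribution to
$$h=\sum_{n\in I}c_n\chi_n\ne0 .$$
It follows that $\lambda\{h=0\}\ge\alpha$. We show that this is impossible.

Every finite subset $Q$ of $\Sigma=\{\chi_n:n\in I\}$ has rank at least $|Q|/m$. Polynomials with linearly independent frequencies satisfy $\|g\|_4^4\le2\|g\|_2^4$. The Rado–Horn theorem therefore gives
$$\|g\|_4^2\le2m\|g\|_2^2\tag{12}$$
for every $g\in L^2(\mathbb G)$ with spectrum in $\Sigma$.

Any nonzero polynomial $g$ on $\mathbb G$ with at most $n$ terms factors through a finite-dimensional torus. Choose a circle subgroup of that torus on which its characters are distinct. Nazarov's inequality on each coset gives
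$$\lambda\{|g|\le t\|\widehat g\|_1\}\le C_0t^{1/n}\qquad(0<t<1).\tag{13}$$

We claim that, if $\lambda(Z)=z>0$, the $L^2$ functions with spectrum in $\Sigma$ that vanish on $Z$ form a finite-dimensional space. By Equation (13), there is $c=c(m,z)>0$ such that $\int w|g|^2\ge c\|g\|_2^2$ whenever $g$ has at most $m$ terms, $0\le w\le1$, and $\int w\ge z/2$. Choose a polynomial $0\le w\le1$ with
$$\|w-1_Z\|_2\le\min\big(z/2,\,c/(4m)\big),$$
and let $s$ be its number of frequencies.

Join two elements of $\Sigma$ when their difference is a frequency of $w$. This graph has bounded degree. The union of $a$ disjoint connected sets of $m+1$ vertices has rank at most $a+s$. Hence $a(m+1)\le m(a+s)$, so $a\le ms$. Every vertex in a component with more than $m$ vertices lies within distance $m$ of a maximal disjoint family of such sets. Thus there are only finitely many such vertices.

If $g$ has no frequencies among those vertices, summing over components gives $\int w|g|^2\ge c\|g\|_2^2$. Equation (12) then gives $\int_Z|g|^2\ge(c/2)\|g\|_2^2$. This proves the claim.

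Now let $Z=\{h=0\}$. By Equation (13), $h$ is not a polynomial, so its translates span an infinite-dimensional space. The same holds for translates by elements of any neighborhood of zero, since finitely many translates of that neighborhood cover $\mathbb G$. We can therefore choose $y_1,y_2,\dots$ so that the $h(\cdot+y_i)$ are linearly independent and
$$\lambda(Z\setminus(Z-y_i))\le2^{-i-1}\alpha .$$
These functions all vanish on a common set of measure at least $\alpha/2$, contradicting the claim. $\square$

The next lemma removes the exceptional set in Theorem 5 by averaging over several windows. Until the end of the proof of Theorem 3, $N$ is a large prime, $m=\lceil1/\gamma\rceil$, and $p\le N^{-\gamma}$. In particular, $b\le2$.

**Lemma 5.** *Let $0<\eta\le1$. There are $J,H,C\ge1$, depending only on $\alpha,\gamma,\eta$, with the following property. Each $E$ with $|E|\ge\alpha N$ determines a set $D\ni0$ with $|D|\le C$ and seminorms $\Phi_{i,k}$ on sequences, for $1\le i\le J$ and $k\in\mathbb Z_N$, such that:*

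*(i) $\Phi_{i,k}(z)\le C\|z\|_{\ell^1(k+D)}$;*

*(ii) $|z(k)|\le\Phi_{i,k}(z)$ whenever $z$ has $(2m,H)$-thin support;*

*(iii) with probability $1-o_N(1)$, for all such $E$, all $h$ vanishing on $E$, and all $d\in\mathbb Z_N$, the sequence $u=\widehat h$ satisfies*
$$\sum_{k\in S+d}\mathcal E_k(u)\le\eta\|u\|_1,\qquad\text{where}\quad\mathcal E_k(u)=\frac1J\sum_{i=1}^J\min\big(|u(k)|,\Phi_{i,k}(u)\big).$$

*Proof.* Let $J=\lceil2/\eta\rceil$ and $t_1=1$. Given $t_i$, put $\tau_i=\eta t_i/(20m)$, and take $H_i\ge1$ from Lemma 4 for $2m,\alpha,\tau_i$. Put $\eta_i=\eta/(10H_i)$, and choose $\kappa_i\le\kappa_0(m,\eta_i)$ with $H_i\sqrt{\kappa_i}\le\eta t_i/20$.

Let $W_k^{(i)}$ be formed with the window for $E$ and $\kappa_i$, and let $D_i$ be the spectrum of that window. Define
$$\Phi_{i,k}(z)=\tau_i\|z\|_{\ell^1(k+D_i)}+H_i\|W_k^{(i)}z\|_{L^2(E)}.$$
Since $b\le2$, the exceptional sets $S_0$ of Theorem 5 and $S_{D_i}$ of Lemma 1 have total size at most a constant $n_i$. Put $t_{i+1}=\min(t_i/2,\eta/(10n_i))$.

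Take $H=\max H_i$ and $D=\bigcup D_i$. Property (i) is immediate. Property (ii) is Lemma 4 applied to $e_kW_k^{(i)}z$.

For (iii), replacing $h$ by $h\overline{e_d}$ reduces us to $d=0$. We may assume that $\|u\|_1=1$. Fix $i$, and split the sum of $\min(|u(k)|,\Phi_{i,k}(u))$ over $S$ as follows.

- The elements outside $S_0\cup S_{D_i}$ contribute at most $2m\tau_i+H_i\eta_i\le\eta/5$.
- The exceptional elements with $|u(k)|\le t_{i+1}$ contribute at most $\eta/10$.
- At most $1/t_i$ elements have $|u(k)|>t_i$. By Equation (5), each has $\Phi_{i,k}(u)\le\tau_i+H_i\sqrt{\kappa_i}\le\eta t_i/10$. They contribute at most $\eta/10$.

The remaining elements have $t_{i+1}<|u(k)|\le t_i$. These ranges are disjoint as $i$ varies, so their average contribution is at most $1/J\le\eta/2$. $\square$

*Proof of Theorem 3.* Apply Lemma 5 with $\eta=1/8$, and call the resulting set and constant $D^0$ and $C^0$. Put $U=S+D^0$ and $\Lambda=(C^0)^2$. We shall apply the lemma a second time with $\eta=1/(24\Lambda C^0)$. Work on the event that (iii) holds in both applications and that $S$ is $(m,H)$-thin for both values of $H$.

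Let $h$ vanish on $E$, and put $u=\widehat h$. For $k\in S$, the first application gives
$$|u(k)|\le\Phi_{i,k}(u1_S)\le\Phi_{i,k}(u)+C^0\|u\|_{\ell^1((k+D^0)\setminus S)}.$$
The inequality between the outer terms remains true with $\Phi_{i,k}(u)$ replaced by $\min(|u(k)|,\Phi_{i,k}(u))$. Averaging over $i$ and summing over $k$, we get
$$\|u\|_{\ell^1(S)}\le\tfrac18\|u\|_1+\Lambda\|u\|_{\ell^1(U\setminus S)}.\tag{14}$$
This proves (a), with constant $2(\Lambda+1)$.

From now on, $J,H,D_i,\Phi_{i,k},\mathcal E_k$ refer to the second application. Let $a=\widehat f$, and let $y$ be the transform of any function agreeing with $f$ on $E$. Put $u=y-a$. We shall compute from $y$ a vector that has positive correlation with the unknown error $u$.

For each $i$ and $k$, consider the sequences $c$ supported in an $(m,H)$-thin subset of $k+D_i$. Find one that minimizes $\Phi_{i,k}(y-c)$ to within a factor of two, and set $v_i(k)=y(k)-c(k)$. The sequence $a1_{k+D_i}$ is a competitor, and $a-c$ has $(2m,H)$-thin support. Hence
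$$|v_i(k)-u(k)|=|a(k)-c(k)|\le\Phi_{i,k}(a-c)\le3\Phi_{i,k}(u).\tag{15}$$
With $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$, define
$$\zeta(k)=(\Lambda+1)\operatorname{sgn}y(k)+\frac\Lambda J\sum_{i=1}^J\operatorname{sgn}v_i(k).$$

For complex numbers $z,z'$, we have $\operatorname{Re}(z\,\overline{\operatorname{sgn}z'})\ge|z|-2\min(|z|,|z-z'|)$. Since $y=u$ outside $S$, Equation (15) gives
$$\operatorname{Re}\big(u(k)\overline{\zeta(k)}\big)\ge\begin{cases}|u(k)|,&k\notin U,\\(2\Lambda+1)|u(k)|-6\Lambda\mathcal E_k(u),&k\in U\setminus S,\\-|u(k)|-6\Lambda\mathcal E_k(u),&k\in S.\end{cases}$$
The set $U$ is a union of at most $C^0$ translates of $S$, so $6\Lambda\sum_{k\in U}\mathcal E_k(u)\le\|u\|_1/4$. Summing and using Equation (14), we obtain
$$\operatorname{Re}\sum_ku(k)\overline{\zeta(k)}\ge\tfrac34\|u\|_1-2\|u\|_{\ell^1(S)}+2\Lambda\|u\|_{\ell^1(U\setminus S)}\ge\tfrac12\|u\|_1.\tag{16}$$

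We now use geometrically decreasing steps, as in Shor's subgradient method. Let $\mathcal P$ be the orthogonal projection onto the transforms of functions vanishing on $E$. Put $\Theta=(2\Lambda+1)^2N$, so that $\|\zeta\|_2^2\le\Theta$. Given a number $r\ge\|u\|_2$, replace $y$ by
$$y'=y-\frac r{2\Theta}\mathcal P\zeta .$$
This preserves agreement with the data. Since $\mathcal Pu=u$, Equation (16) gives
$$\|y'-a\|_2^2\le\|u\|_2^2-\frac r{2\Theta}\|u\|_2+\frac{r^2}{4\Theta}\le\Big(1-\frac1{4\Theta}\Big)r^2.$$
The last inequality follows by convexity on the interval $0\le\|u\|_2\le r$. We may therefore replace $r$ by $(1-1/(8\Theta))r$ and repeat.

Start with $y=\widehat{1_Ef}$ and $r=2(\Lambda+1)\|y\|_1$. Part (a) shows that $r\ge\|u\|_2$, and $r=O(\sqrt N\|f\|_2)$. After $O(N\log(N/\delta))$ steps we have $\sqrt N\,r\le\delta\|f\|_2$. The inverse transform of $y$ then has the required accuracy.

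It remains to count operations. The windows and the projection are computed by fast Fourier transforms. Each value of $\Phi_{i,k}$ is computed in $O(1)$ operations from boundedly many values of $\widehat{1_E}$. Each local problem has $O(1)$ possible supports $Q$, and each is tested for thinness in $O(1)$ operations.

For a fixed $Q$, put $t=\|y\|_{\ell^1((k+D_i)\setminus Q)}$. On $k+D_i$, the seminorm $\Phi_{i,k}$ is comparable to the $\ell^1$ norm. Thus the minimum is comparable to $t$, and a minimizing $y-c$ has entries $O(t)$ there. A grid of bounded size finds the minimum to within a factor of two. Each step therefore costs $O(N\log N)$ operations, and (b) follows. $\square$

*Proof of Theorem 4.* We first show that
$$|\widehat{1_E}(d)|\le\rho\,\mu(E)\quad(d\ne0),\qquad\rho=1-\frac\epsilon2\Big(1-\cos\frac{\pi\epsilon}4\Big).\tag{17}$$
Let $e_d$ have order $s$, and let $I$ be an arc of normalized length $\epsilon/4$ on the unit circle. If $s<4/\epsilon$, then $e_d^{-1}(I)$ lies in a coset of a proper subgroup. Otherwise it has measure at most $\epsilon/4+1/s\le\epsilon/2$. In either case $\mu(E\setminus e_d^{-1}(I))\ge\epsilon/2$. Centering $I$ at the argument of $\int_Ee_d\,d\mu$ proves Equation (17).

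Apply Theorem 5 to $h=g-f$, with $m=2$, $\eta=\epsilon(1-\rho)/8$, and $\kappa=\kappa_0$. We have $b\le5\Delta(S)$ with probability $1-o_N(1)$. This is clear if $p^2N\le1$. Otherwise $|S|\ge pN/2$ with high probability, and counting differences gives $\Delta(S)\ge|S|^2/N$.

Write $u=\widehat h$ and $D=\operatorname{supp}\widehat\nu$. Integrating $W_ku$ over $E$ and using Equation (17), we find that
$$|u(k)|\le\rho\sum_{d\in D\setminus\{0\}}|u(k+d)|+\epsilon^{-1}\|W_ku\|_{L^2(E)}.$$
Let $S_1$ consist of $S_0$ and all $k\in S$ such that $k+d\in S$ for some nonzero $d\in D-D$. Then $|S_1|\le C\Delta(S)$. For $k\in S\setminus S_1$, the sets $k+(D\setminus\{0\})$ are disjoint and miss $S$. With $x=\|u\|_{\ell^1(S\setminus S_1)}$, summation gives
$$x\le\rho(\|u\|_1-x)+\frac{1-\rho}8\|u\|_1+\mathcal N,\qquad\mathcal N=C|S|^{1/2}\|h\|_{L^1(E)}.$$

On the other hand, $\|\widehat f+u\|_1\le\|\widehat f\|_1$ and the triangle inequality give
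$$\|u\|_1\le2x+2\mathcal A,\qquad\mathcal A=\|\widehat f\|_{\ell^1(S^c\cup S_1)}.$$
Eliminating $x$ yields $\frac34(1-\rho)\|u\|_1\le2\mathcal N+4\mathcal A$. Since $\mathcal A\le\|\widehat f\|_{\ell^1(S^c)}+|S_1|\,\|\widehat f\|_\infty$, Equation (2) follows. $\square$

**Remark 4.** Real time series have symmetric spectra. Lemmas 1 and 2 and the thinness estimate use the law of $S$ only through the first inequality in Equation (4). For $p\le1/2$, the set $S\cup(-S)$ satisfies that inequality with $\sqrt{2p}$ in place of $p$. Theorems 3 and 4 therefore hold for $S\cup(-S)$ as well. One increases $m$ in the first proof and takes $m=4$ in the second.

## 3. Examples

**Example 1 (the threshold).** Let $q$ be the least prime factor of $N$, and let $E=q\mathbb Z_N$, which has density $1/q$. The signals $f$ and $e_{N/q}f$ agree on $E$, and their spectra $S$ and $S+N/q$ have the same law. If $\widehat f=1_S$, their transforms are at $\ell^1$ distance at least $2(|S|-\Delta(S))$. When $\Delta(S)=o(|S|)$, no method can recover both with small relative error. Thus the threshold $1/q$ is sharp.

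**Example 2 (the error term).** Let $N\ge90$ be prime, and let $S$ be any set with at least two elements. For some $d\ne0$, the set $S$ contains disjoint pairs $\{k,k+d\}$, $k\in Q$, with $|Q|\ge\Delta(S)/6$. Put
$$f=(e_d-1)\sum_{k\in Q}e_k,\qquad E=\{x:dx\in[-N/18,N/18]\bmod N\}.$$
Then $|E|\ge N/10$, $\|\widehat f\|_\infty=1$, and $\|\widehat f\|_1=2|Q|$.

Let $\tau$ be the odd function on $[-\pi,\pi]$ that equals $t$ on $[0,\pi/9]$, decreases linearly to zero at $2\pi/9$, and vanishes beyond that point. For $\chi=e^{i\tau}-1$, the Cauchy–Schwarz inequality gives
$$\|\widehat\chi\|_1\le|\widehat\chi(0)|+\frac\pi{\sqrt3}\|\chi'\|_2\le\frac{2\pi}{81}+\frac\pi{\sqrt3}\sqrt{\frac29}<1.$$
The function $\chi(2\pi dx/N)\sum_{k\in Q}e_k(x)$ agrees with $f$ on $E$, and its transform has $\ell^1$ norm less than $|Q|$. Every minimizer in Equation (1) therefore satisfies
$$\|\widehat g-\widehat f\|_1\ge|Q|\ge\Delta(S)/6 .$$

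Thus the first term in Equation (2) has the correct order. In particular, Logan's method cannot be exact for all observed sets of density $1/10$, whereas the iteration in Theorem 3 converges to $f$ for all of them under the hypotheses of that theorem.

**Example 3 (deleting a third by size).** Every set of density at least $2/3$ is $\frac16$-unaliased. Theorem 4 therefore covers deletion of the upper, lower, or middle third of the values, for every $N$. For the signals in Remark 2, the relative error tends to zero in all three cases. Dependence of $M$ on the values is thus not enough, by itself, to cause the loss of accuracy seen in [1]. Our results do not determine which feature of that data set is responsible.
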